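# Neural network identification of stationary nonlinear plants under arbitrary input-independent sensor noise

Claude

*Autonomous unpublished manuscript*

A nonlinear plant is driven by an independent, identically distributed training input of known law, and its output is measured in additive noise. The plant is assumed to be causal, stationary and ergodic under this input, with finite output variance. The noise is assumed only to have finite average power and to be independent of the input. It may have any colour and need not be stationary, random or small. This paper determines how much of the noise-free output can be recovered. The output splits into three orthogonal parts: autonomous, driven and unpredictable. A nonlinear ARMarkov network, centred over its recent inputs and trained by batch gradient descent, has asymptotic mean-square error at most the combined power of the autonomous and unpredictable parts. The network needs no knowledge of the plant or the noise, and no estimator can guarantee a smaller error for all plants and noises. When the autonomous part is constant, every such noise can be rejected, up to that constant, if and only if the output has zero entropy given the input. For smooth plants on compact manifolds, zero entropy holds whenever no Lyapunov exponent is positive, with or without fading memory.

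## 1. Introduction

A series–parallel network predicts the output of a plant from past inputs and past measurements. Sensor noise therefore enters its regressors as well as its training target, and the network learns the noise together with the plant. The batch ARMarkov network of Hyland *et al.* (1997) counters this by withholding the $L$ most recent measurements and averaging its weight updates over a batch. For linear plants, those authors argued that the bias disappears as $L$ grows, because the noise decorrelates from the distant past. They proposed the architecture as a basis for nonlinear identification.

Two difficulties stand in the way of that programme. A periodic or slowly drifting disturbance does not decorrelate across any gap. Also, a nonlinear plant need not forget its initial state, so distant measurements may be indispensable even though they are corrupted. The question addressed here is which nonlinear plants permit the rejection of noise about which nothing is known except its finite power and its independence of the training input.

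Earlier work gives partial answers of two kinds. The first exploits a random input. Cross-correlation identifies Wiener kernels (Lee and Schetzen 1965), and randomized regressors allow linear estimation in arbitrary bounded noise (Granichin 2004). Simchowitz *et al.* (2019) estimate the Markov parameters of marginally stable linear systems in adversarial noise by regressing on distant outputs. These methods concern linear plants or plants whose output is a function of past inputs. Fading memory (Boyd and Chua 1985) also underlies the recent nonlinear results of Kim *et al.* (2026) on intermittent adversarial disturbances.

The second kind exploits low entropy. Furstenberg (1967) showed that a zero-entropy signal is determined by its sum with independent, completely nondeterministic noise; see also Garbit (2011). His filter depends on the laws of the signal and the noise. Nobel (2003) treats universal prediction in martingale-difference noise, and McGoff and Nobel (2020) fit a given zero-entropy family of models in independent noise. Lalley and Nobel (2006) show that certain chaotic trajectories cannot be recovered from Gaussian noise.

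This paper combines the ARMarkov gap with one further operation: each neuron has its average over the recent inputs subtracted from it. Centring by a known randomization is familiar from causal inference (Robins 1994) and contextual bandits (Greenewald *et al.* 2017). It makes the network uncorrelated with any noise that is independent of the input. The main point proved here is that the centred network can nevertheless track the hidden state from the corrupted distant measurements, whenever that state generates no entropy of its own. For every stationary ergodic plant with finite output variance under a white training input of known law, this yields an error bound (Theorem 3) and a matching converse (Theorem 4). To the author's knowledge, neither the bound nor the resulting characterization of complete noise rejection was previously known.

Section 2 describes the network and its weight update law. Section 3 defines the plants and noises and decomposes the output. The noise rejection properties and their limits are stated in §4, together with criteria for state-space plants. Section 5 gives examples. The proofs are collected in the Appendix.

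## 2. Network architecture

The training inputs $u(k)\in\mathbb R^p$ are independent, with a known common law $\rho$. The scalar measurement is

$$y(k)=x(k)+v(k),\qquad k=1,2,\ldots \tag{1}$$

where $x$ is the plant output and $v$ is the sensor noise. Several outputs can be treated one at a time.

For a gap $L\ge1$ and a memory $M\ge1$, define the recent and distant regressors

$$\bar u(k)=\big(u(k-1),\ldots,u(k-L)\big),\qquad \zeta(k)=\big(u(k-L-j),\,y(k-L-j)\big)_{j=1}^{M} \tag{2}$$

Taps that reach back before time 1 are set to zero. A nonlinear ARMarkov model is a function $F(\bar u,\zeta)$. Its *centred* version is

$$(\mathcal C_LF)(\bar u,\zeta)=F(\bar u,\zeta)-\int F(\bar u',\zeta)\,\rho^{L}(d\bar u') \tag{3}$$

For a linear model with zero-mean input, centring retains exactly the terms that carry the first $L$ Markov parameters. For a nonlinear model it also retains the interactions between recent inputs and distant measurements.

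A neuron is a signal

$$\phi(k)=\mathcal C_L\cos\big(\alpha^{T}\bar u(k)+\gamma^{T}\zeta(k)+\theta\big) \tag{4}$$

with rational vectors $\alpha,\gamma$ and $\theta\in\{0,\pi/2\}$. The average in (3) is explicit in terms of the characteristic function of $\rho$, and $|\phi|\le2$. List all neurons, for all $L$ and $M$, as $\phi_1,\phi_2,\ldots$, in any order for which the gap of $\phi_i$ is at most $i$.

Batch $r$ consists of the $r$ instants $t_{r-1}<k\le t_r$, where $t_r=r(r+1)/2$. During this batch, $N_r=\lfloor r^{1/20}\rfloor$ neurons are active and the network output is

$$\hat x(k)=\sum_{i\le N_r}W_i(r)\,\phi_i(k) \tag{5}$$

Each weight is zero until its first update. At the end of the batch the active weights take one gradient step:

$$W_i(r+1)=\operatorname{sat}_{N_r}\Big[W_i(r)+r^{-3/2}\sum_{t_{r-1}<k\le t_r}\big(y(k)-\hat x(k)\big)\phi_i(k)\Big] \tag{6}$$

Here $\operatorname{sat}_N$ clips to $[-N,N]$. The exponents have been chosen to keep the proofs short. Nothing in (4)–(6) depends on the plant or the noise.

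## 3. Plant and noise models

A *plant* consists of a stationary ergodic process $(u(k),z(k))_{k\in\mathbb Z}$ and an output $x(k)$. The state $z(k)$ takes values in a standard Borel space. Causality means that $u(k)$ is independent of the past

$$\mathcal F_k=\sigma\big(z(j),\,j\le k;\ u(j),\,j<k\big) \tag{7}$$

The output $x(k)$ is a time-invariant, square-integrable function of this past. The leading example is

$$z(k+1)=f(z(k),u(k)),\qquad x(k)=h(z(k)) \tag{8}$$

started from an ergodic stationary law. Unmeasured process noise is also allowed.

Let $\mathcal G_k$ be generated by $\mathcal F_k$ and the entire sequence $v$. The noise is *admissible* if $u(k)$ is independent of $\mathcal G_k$ for every $k\ge1$, and its power

$$\limsup_{T\to\infty}\frac1T\sum_{k=1}^T v(k)^2 \tag{9}$$

is almost surely finite. Every deterministic sequence of finite power is admissible, as is every finite-power process independent of $(u,z)$.

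In what follows, $\|\cdot\|$ is the root-mean-square norm of a random variable, $u$ alone denotes the entire input, and subscripts such as $q_{<k}$ and $q_{i:j}$ denote ranges of time. A variable defined from the plant at time 0 is extended to other times by shifting.

Fix a refining sequence of finite partitions that generates the Borel sets of the state space, and let $q^m(k)$ be the cell of the $m$th partition that contains $z(k)$. Define

$$\mathcal A_m=\bigcap_{L}\sigma\big(q^m_{<-L},\,u_{<-L}\big),\qquad \mathcal S_m=\bigcap_{L}\sigma\big(q^m_{<-L},\,u\big) \tag{10}$$

Both are shift-invariant and increase with $m$. Put $\mathcal A=\bigvee_m\mathcal A_m$ and $\mathcal S=\bigvee_m\mathcal S_m$. These are the Pinsker $\sigma$-field and its version relative to the input (Rokhlin and Sinai 1961, Glasner 2003). Since $\mathcal A\subset\mathcal S$, the output has the orthogonal decomposition

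$$x=a+g+c,\qquad a=\mathbb E[x\mid\mathcal A],\quad g=\mathbb E[x\mid\mathcal S]-a,\quad c=x-\mathbb E[x\mid\mathcal S] \tag{11}$$

The *autonomous* part $a$ can be predicted across an arbitrarily long gap from finite-precision data, without the intervening inputs. It includes the mean. The *driven* part $g$ becomes predictable once those inputs are supplied. The *unpredictable* part $c$ is the remainder. The *error floor* of the plant is

$$\mathcal E=\|a\|^2+\|c\|^2=\|x-g\|^2 \tag{12}$$

For a finite-valued process $\beta$ derived from the plant, the entropy rate given the input is

$$\mathsf H(\beta)=\lim_{n\to\infty}\frac1nH(\beta_{1:n}\mid u)=H\big(\beta(0)\mid\beta_{<0},u\big) \tag{13}$$

The output has *zero entropy given the input* if $\mathsf H(\beta)=0$ whenever $\beta(0)$ is a finite-valued function of $x(0)$. The following is a form of the Rokhlin–Sinai theorem, proved here for completeness.

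**Theorem 1:** *The unpredictable part $c$ vanishes if and only if the output has zero entropy given the input.*

**Proof:** The proof is given in the Appendix.

## 4. Noise rejection properties of the network

Performance is measured by the real model error $x-\hat x$, as in the simulations of Hyland *et al.* (1997). This error is never available during training.

### 4.1. Achievable noise rejection

The first result concerns representation. A single finite network serves for all admissible noises up to a given power.

**Theorem 2:** *For every plant and all $S,\epsilon>0$ there is a finite combination $F=\sum_iW_i^*\phi_i$, with constant weights, having the following property. For every admissible noise, almost surely on the event that its power is at most $S$,*

$$\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\big(x(k)-F(k)\big)^2\le\mathcal E+\epsilon \tag{14}$$

**Proof:** The proof is given in the Appendix.

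The main result is that the update law attains this performance without knowing the plant, the noise power or a suitable gap.

**Theorem 3:** *For every plant and every admissible noise, the network (4)–(6) satisfies, almost surely,*

$$\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\big(x(k)-\hat x(k)\big)^2\le\mathcal E \tag{15}$$

$$\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\big(x(k)-a(k)-\hat x(k)\big)^2\le\|c\|^2 \tag{16}$$

**Proof:** The proof is given in the Appendix.

If $c=0$, the network thus reproduces $x-a$ with vanishing average error. The empirical distribution of any finite window of $(u,\hat x)$ then converges to the corresponding law of $(u,x-a)$, so the input–output behaviour is identified as well.

### 4.2. Limits of noise rejection

In this subsection an *estimator* is any function of the entire input and of $y(1),\ldots,y(T)$. It need not be causal. Its *risk* is $T^{-1}\sum_{k\le T}\mathbb E(x(k)-\hat x(k))^2$.

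**Theorem 4:** *Fix a plant and $\epsilon>0$. Let $w$ be white Gaussian noise, independent of the plant and its input, with sufficiently large variance. The following hold for every $T$ and every estimator, even one designed for this plant.*

(i) *If $v=w$, the risk is at least $\|c\|^2-\epsilon$.*

(ii) *The outputs $x$ and $x-2a$ have the same error floor $\mathcal E$. With the admissible noises $w-a$ and $w+a$, respectively, the average of the two risks is at least $\mathcal E-\epsilon$.*

*Consequently, no estimator has almost sure bounds below $\mathcal E$ by a fixed margin for both outputs in (ii) and all admissible noises.*

**Proof:** The proof is given in the Appendix.

Suppose that $a$ is constant. Theorems 1, 3 and 4 then give a dichotomy. If the output has zero entropy given the input, the network recovers $x-\mathbb Ex$ from every admissible noise. Otherwise no estimator does so, even with full knowledge of the plant's law.

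One might hope to recover the autonomous part too, by assuming that the noise eventually decorrelates and learning the necessary gap from the data. The next theorem rules this out. In particular, Furstenberg's filter cannot be made universal for signals that the input does not affect.

**Theorem 5:** *Let the measurement be $\pm1$-valued and independent of the input. No sequence of estimators has risk tending to zero in both of the following cases:*

(i) *$v=0$, and $x$ is any stationary ergodic process of zero entropy;*

(ii) *$x=0$, and $v$ is any stationary, zero-mean, finitely dependent process.*

**Proof:** The proof is given in the Appendix.

### 4.3. State-space plants

For the plant (8), define the ensemble response

$$\bar h_L(z)=\mathbb E\big[h(z(L))\mid z(0)=z\big] \tag{17}$$

This can converge to a constant even when two trajectories driven by the same input never approach each other.

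**Theorem 6:** *Let (8) evolve on a compact manifold, with $C^1$ maps $f(\cdot,u)$ whose derivatives are uniformly bounded. Let $\nu$ be an ergodic stationary law with largest Lyapunov exponent $\lambda$. Assume that $h\in L^2(\nu)$ and that $\bar h_L$ converges to a constant in $L^2(\nu)$.*

(i) *If $\lambda\le0$, the network recovers $x-\mathbb Ex$ with vanishing average error, almost surely, for every admissible noise.*

(ii) *Suppose also that the maps are diffeomorphisms, that they and their inverses have uniformly bounded $C^2$ norms, that $\nu$ has a density, and that the two-sided record $(u,x)$ determines the state almost surely. If $\lambda>0$, every estimator has risk bounded away from zero in white Gaussian noise of sufficiently large variance.*

**Proof:** The proof is given in the Appendix.

Theorem 3 provides no rate. For non-expansive plants in bounded noise, a different centred estimator has a finite-sample bound. Neither computational efficiency nor optimality of the exponent is claimed for it.

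**Theorem 7:** *Let the state and input of (8) lie in known compact metric spaces. Assume that for $0<\epsilon\le1$ they have $\epsilon$-nets whose product has at most $C_0\epsilon^{-D}$ points. Suppose that $h$ is 1-Lipschitz, $|h|\le1$, and*

$$d\big(f(z,u),f(z',u')\big)\le d(z,z')+d(u,u') \tag{18}$$

*For all $L\ge1$ and $T\ge2$ there is a causal estimator, not depending on $f$ or $h$, whose risk is at most*

$$2\sup_z\bar h_L(z)^2+C\,L\,(L+\log T)\,T^{-2/(3D+2)} \tag{19}$$

*for every fixed initial state and every fixed noise sequence with $|v(k)|\le B$. The constant $C$ depends only on $C_0$, $D$ and $B$.*

**Proof:** The proof is given in the Appendix.

If $\bar h_L$ decays exponentially and uniformly, taking $L$ proportional to $\log T$ gives the rate $T^{-2/(3D+2)}\log^2T$.

## 5. Examples

### 5.1. Plants whose output is a function of past inputs

These include stable linear plants and fading-memory plants. Here $c=0$, because $\mathcal S$ contains the input. The field $\mathcal A$ is independent of the input, so $a=\mathbb Ex$. Only a constant sensor offset remains unidentifiable.

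### 5.2. A plant without fading memory

Consider the rotor

$$z(k+1)=z(k)+u(k)\pmod{2\pi},\qquad x(k)=\cos z(k) \tag{20}$$

where the input has a density and the state is uniformly distributed. The state is independent of the entire input sequence. Every time-invariant model that uses inputs alone, including every Volterra or Wiener series, therefore predicts no better than zero. However, $\lambda=0$ and $|\bar h_L|\le|\mathbb Ee^{iu(0)}|^L\to0$, so Theorem 6 gives complete rejection.

The mechanism is visible in the identity

$$2\cos z(j)\cos\big(z(k)-z(j)\big)=\cos z(k)+\cos\big(2z(j)-z(k)\big) \tag{21}$$

Since $z(k)-z(j)$ is a sum of known inputs, each distant measurement can be demodulated into an estimate of $x(k)$. The random input scrambles both the last term and the noise, and averaging over $j$ removes them. The network needs no advance knowledge of this structure.

### 5.3. Finite-state plants

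Let (8) have finitely many states, forming an irreducible aperiodic chain under the training input. The initial state and the inputs determine the trajectory, so the entropy rate given the input is zero. Also, $\bar h_L$ converges to the mean. The output is therefore recovered up to its mean, whether or not the machine ever forgets its initial state.

## 6. Conclusion

For stationary ergodic plants under a white training input of known law, a centred ARMarkov network attains the error floor (12) against all admissible noises, and this guarantee cannot be improved uniformly over plants. When the autonomous part is constant, the obstacle to complete rejection is entropy generated within the plant. Long memory and the colour of the noise are not obstacles. Plants with no stationary law are outside these results. Efficient algorithms with rates, and identification of the law of a chaotic plant in arbitrary noise, are not settled here.

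## Appendix

### Preliminary results

Write $q=q^m$ when $m$ is fixed. Causality implies that $u_{\ge k}$ is independent of $\mathcal F_k$. For admissible noise and $k\ge1$, it is independent of $\mathcal G_k$.

**Lemma 1:** *If $\beta(0)$ is finite-valued and $\mathcal S$-measurable, then $\mathsf H(\beta)=0$.*

**Proof:** Suppose first that $\beta(0)$ is $\mathcal S_m$-measurable. Then every $\beta(k)$ is a function of $(q_{\le0},u)$, so

$$H(\beta_{1:n}\mid u)\le I(q_{\le0};q_{1:n}\mid u)+\sum_{k=1}^nH\big(\beta(k)\mid q_{1:k},u\big) \tag{A 1}$$

The first term equals $H(q_{1:n}\mid u)-n\mathsf H(q)=o(n)$. By stationarity, the $k$th summand tends to $H(\beta(0)\mid q_{\le0},u)=0$. Hence $\mathsf H(\beta)=0$.

In general, approximate $\beta(0)$ in probability by $\mathcal S_m$-measurable variables $\beta'(0)$ on the same alphabet. Then use $\mathsf H(\beta)\le\mathsf H(\beta')+H(\beta(0)\mid\beta'(0))$ and Fano's inequality. □

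**Lemma 2:** *For every $\epsilon>0$ there is $\kappa>0$ such that, for every $T$ and every random element $Z$ with $I(Z;z\mid u)\le\kappa T$,*

$$\frac1T\sum_{k=1}^T\big\|\mathbb E[c(k)\mid Z,u]\big\|\le5\epsilon \tag{A 2}$$

**Proof:** Choose $m$, $n$ and a bounded function $\tilde x(0)$ of $(q_{-n:0},u)$, say $|\tilde x|\le A$, such that

$$\|x-\tilde x\|\le\epsilon,\qquad \big\|\mathbb E[x\mid\mathcal S]-\mathbb E[x\mid\mathcal S_m]\big\|\le\epsilon$$

By reverse martingale convergence, choose $L\ge n$ so that $\mathbb E[\tilde x(0)\mid q_{<-L},u]$ is within $\epsilon$ of $\mathbb E[\tilde x(0)\mid\mathcal S_m]$. Then

$$\tilde c(k)=\tilde x(k)-\mathbb E[\tilde x(k)\mid q_{<k-L},u]$$

satisfies $\|\tilde c-c\|\le4\epsilon$. Pinsker's inequality and the chain rule give

$$\big\|\mathbb E[\tilde c(k)\mid Z,q_{<k-L},u]\big\|^2\le2A^2\sum_{j=k-L}^{k}I\big(Z;q(j)\mid q_{<j},u\big) \tag{A 3}$$

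The sum of the right-hand side over $k$ is at most $2A^2(L+1)\kappa T$. Conditioning on $(Z,u)$ alone can only reduce the left-hand side. It suffices to take $2A^2(L+1)\kappa\le\epsilon^2$. □

For a sequence $\xi$, write

$$\langle\xi\rangle=\limsup_{r\to\infty}\frac1{t_r}\sum_{k\le t_r}\xi(k)$$

Since $t_{r+1}/t_r\to1$, this equals the upper limit of the averages over all horizons when $\xi\ge0$.

**Lemma 3:** *Let $v$ be admissible and let $\xi(k)$ be $\mathcal G_k$-measurable, with $|\xi(k)|\le A_k$. Suppose that $\mathbb E[\xi(k)\mid\mathcal G_{k-D_k}]=0$ for all large $k$. Here $A_k$ and $D_k\ge1$ are deterministic and nondecreasing, with $A_k^2D_k=O(k^{1/8})$. Then $t_r^{-1}\sum_{k\le t_r}v(k)\xi(k)\to0$ almost surely.*

**Proof:** Discard finitely many terms. Given $v$, the terms with indices $k<k'\le T$ are orthogonal when $k'-k\ge D_T$. Thus

$$\mathbb E\Big[\Big(\sum_{k\le T}v(k)\xi(k)\Big)^2\,\Big|\,v\Big]\le2D_TA_T^2\sum_{k\le T}v(k)^2=O(T^{9/8}) \tag{A 4}$$

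At $T=t_r$, division by $T^2$ gives $O(r^{-7/4})$, which is summable. □

Lemma 3 applies to every fixed, bounded, centred ARMarkov model. It will be combined with the identity

$$(x-F)^2-(x-G)^2=(y-F)^2-(y-G)^2+2v(F-G) \tag{A 5}$$

Two standard bounds for exponential weighting are also needed (Cesa-Bianchi and Lugosi 2006, Chapters 2 and 3). Give finitely many experts $e$ prior probabilities $\pi(e)$. Forecast by their weighted mean, with weights proportional to $\pi(e)\exp(-\eta\times\text{past squared error of }e)$. If the experts' squared errors at step $j$ lie in an interval of length $R_j$, the forecaster's total squared error exceeds that of any expert $e$ by at most

$$\frac1\eta\log\frac1{\pi(e)}+\frac\eta8\sum_jR_j^2 \tag{A 6}$$

If all errors have magnitude at most $Y$ and $\eta=1/(2Y^2)$, the second term can be omitted.

To respect a gap $L$, a separate forecaster is run on each residue class of times modulo $L+1$ (Weinberger and Ordentlich 2002). The weights at time $k$ then use only errors at times up to $k-L-1$, and the first term of (A 6) is multiplied by $L+1$.

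### Proof of Theorem 1

If $c=0$, then $x(0)$ is $\mathcal S$-measurable and Lemma 1 applies.

Conversely, let $\beta(0)$ be a finite-valued real function of $x(0)$ with $\mathsf H(\beta)=0$. Apply Lemma 2 to $Z=\beta_{1:T}$, for which $I(Z;z\mid u)=o(T)$. By stationarity,

$$|\mathbb E\,c(0)\beta(0)|\le\|\beta\|\,\frac1T\sum_{k\le T}\big\|\mathbb E[c(k)\mid Z,u]\big\|\to0$$

Letting $\beta\to x$ in mean square gives $\|c\|^2=\mathbb E\,c(0)x(0)=0$. □

### Proof of Theorem 2

Let $\epsilon>0$ be an auxiliary tolerance. All limits concerning $y$ are taken on the event that the noise power is at most $S$. There $\langle y^2\rangle\le2\|x\|^2+2S$, and $|y(k)|=O(\sqrt k)$.

*Step 1: a finite-valued description of the driven part.* Put

$$g^m=\mathbb E[x\mid\mathcal S_m]-\mathbb E[x\mid\mathcal A_m]$$

and fix $m$ with $\|g^m-g\|\le\epsilon$. Future inputs are independent of $\mathcal F_0$, so

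$$\mathbb E[x(0)\mid q_{<-L},u]=\mathbb E[x(0)\mid q_{<-L},u_{<0}]$$

Hence $g^m(0)$ is a function of $(q_{\le0},u_{<0})$, as well as being $\mathcal S_m$-measurable.

Choose a function $\beta(0)$ of $g^m(0)$, with values in a finite set $\mathcal B\subset[-A,A]$, such that $\|\beta-g^m\|\le\epsilon$. By Lemma 1, $H(\beta(0)\mid\beta_{<0},u)=0$. Future inputs may again be dropped from the conditioning. Thus $\beta(0)$ is almost surely a function of $(\beta_{<0},u_{<0})$. By iteration, it is a function of $(\beta_{<-L},u_{<0})$ for every $L$.

*Step 2: a centred predictor that uses the hidden symbols.* Since $\mathbb E[g^m\mid\mathcal A_m]=0$, we have $\|\mathbb E[\beta\mid\mathcal A_m]\|\le\epsilon$. By reverse martingale convergence, fix $L$ with

$$\big\|\mathbb E[\beta(0)\mid q_{<-L},u_{<-L}]\big\|\le2\epsilon \tag{A 7}$$

By Step 1, fix $n$ so that

$$\Phi=\mathbb E\big[\beta(0)\mid\beta_{-L-n:-L-1},\,u_{-L-n:-1}\big]$$

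is within $\epsilon$ of $\beta(0)$. Regard $\Phi$ as a Borel function of its arguments, bounded by $A$. Let $\Gamma$ be obtained by centring $\Phi$ over its $L$ most recent inputs.

Those inputs are independent of the other arguments. The subtracted term is therefore

$$\mathbb E[\beta(0)\mid\beta_{-L-n:-L-1},\,u_{-L-n:-L-1}]$$

whose norm is at most $2\epsilon$ by (A 7). Consequently,

$$G(k)=\Gamma\big(\beta_{k-L-n:k-L-1},\,u_{k-L-n:k-1}\big)$$

satisfies $|G|\le2A$ and $\|G-g\|\le5\epsilon$. Also, $\mathbb E[G(k)\mid\mathcal G_{k-L}]=0$ for $k>L$. The ergodic theorem gives

$$\langle(x-G)^2\rangle\le(\sqrt{\mathcal E}+5\epsilon)^2 \tag{A 8}$$

*Step 3: replacing the hidden symbols by measurements.* Let $0<\delta<1/2$. By Step 1 there are $n'\ge L+n$ and a Borel map $\Psi$ into $\mathcal B$ such that

$$\mathbb P\big(\beta(k)\ne\Psi(\beta_{k-n':k-1},u_{k-n':k-1})\big)\le\delta \tag{A 9}$$

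Call $k$ a *miss* when this event occurs.

Consider a block of $N>n'$ consecutive times, relabelled $1,\ldots,N$. An expert is a word $e\in(\mathcal B\cup\{*\})^N$. It generates symbols $b(1),\ldots,b(N)$ as follows.

- If $e_j\ne*$, then $b(j)=e_j$.
- If $e_j=*$ and $j>n'$, then $b(j)=\Psi(b_{j-n':j-1},u_{j-n':j-1})$.
- Otherwise $b(j)$ is a fixed default symbol.

The expert forecasts zero for $j\le n'$. Thereafter it forecasts $\Gamma$, evaluated with $b$ in place of $\beta$.

Under the prior, the letters are independent, with probability $1-\delta$ for $*$ and $\delta/|\mathcal B|$ for each other letter. One expert spells out $\beta$ at the first $n'$ times and at the misses, and uses $*$ elsewhere. It generates $b=\beta$, so it forecasts $G(j)$ for $j>n'$. If the block contains $K$ misses, this expert has

$$\log\frac1{\pi(e)}\le2\delta N+(n'+K)\log\frac{|\mathcal B|}{\delta} \tag{A 10}$$

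Let $P(j)$ be the exponentially weighted forecast with gap $L$. All forecasts lie in $[-2A,2A]$, so we may take $R_j=4A^2+8A|y(j)|$. By (A 6),

$$\sum_{j=1}^N\big[(y-P)^2-(y-G)^2\big](j)\le\frac{L+1}\eta\log\frac1{\pi(e)}+\frac\eta8\sum_{j=1}^NR_j^2+\sum_{j=1}^{n'}R_j \tag{A 11}$$

Each time $k\ge N$ belongs to $N$ blocks. Define $F_0(k)$ as the mean of their $N$ forecasts at time $k$. Sum (A 11) over all blocks contained in $[1,T]$, divide by $NT$, and use convexity of the squared error. The $2N$ boundary times contribute $O(T^{-1/2})$. The frequency of misses is at most $\delta$ by the ergodic theorem. Hence

$$\big\langle(y-F_0)^2-(y-G)^2\big\rangle\le\frac{L+1}\eta\Big[2\delta+\Big(\delta+\frac{n'}N\Big)\log\frac{|\mathcal B|}\delta\Big]+\frac{\eta\bar R^2}8+\frac{n'\bar R}N \tag{A 12}$$

where $\bar R^2$ is a bound for $\langle R^2\rangle$ that depends only on $A$, $S$ and $\|x\|$. Choose first $\eta$, then $\delta$ (which fixes $n'$), and then $N$, so that the right-hand side is at most $\epsilon$. None of these choices depends on the noise.

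The signal $F_0(k)$ is a fixed function of the regressors (2), with gap $L$ and memory $M=N$. It is bounded by $2A$, Borel in the inputs and continuous in the measurements. The weights and the symbols $b$ used at time $k$ depend only on the distant regressor. The recent inputs enter only through $\Gamma$. Therefore $\mathcal C_LF_0=F_0$.

Lemma 3 now applies to both $F_0$ and $G$. Equations (A 5), (A 8) and (A 12) give

$$\langle(x-F_0)^2\rangle\le(\sqrt{\mathcal E}+5\epsilon)^2+\epsilon \tag{A 13}$$

*Step 4: realization by finitely many neurons.* Choose $Y$ with

$$36A^2M\,(2\|x\|^2+2S)/Y^2\le\epsilon^2$$

Let $\omega$ denote all the input arguments of $F_0$. The map $\omega\mapsto F_0(\omega,\cdot)$ is bounded and Borel, with values in the separable space $C([-Y,Y]^M)$. It can thus be approximated in mean square by a continuous map, which may be clipped to $[-2A,2A]$.

Restrict this approximation to a large cube of inputs. Extend it continuously and periodically in all variables, with the same bound and with periods that are integer multiples of $2\pi$. A Fejér mean then gives a trigonometric polynomial $F_1$ with rational frequencies such that

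$$|F_1|\le2A,\qquad\|\Delta\|\le\epsilon,\qquad\Delta(\omega)=\sup_{[-Y,Y]^M}|F_1(\omega,\cdot)-F_0(\omega,\cdot)|$$

The function $F=\mathcal C_LF_1$ is a finite combination of neurons, and $F-F_0=\mathcal C_L(F_1-F_0)$.

When all $M$ measurements lie in $[-Y,Y]$, we have $|F-F_0|\le\Delta+\int\Delta\,d\rho^L$. This bound depends only on the inputs and has norm at most $2\epsilon$. The remaining times have upper frequency at most $M\langle y^2\rangle/Y^2$, and there $|F-F_0|\le6A$. The ergodic theorem therefore gives $\langle(F-F_0)^2\rangle\le5\epsilon^2$.

Combining this with (A 13) by the triangle inequality, and taking the auxiliary tolerance small enough, proves (14). □

### Proof of Theorem 3

Fix a finite combination $F=\sum_iW_i^*\phi_i$. The first step is the projected gradient argument of Zinkevich (2003). For all large $j$, the vector $W^*$ lies in the cube $[-N_j,N_j]^{N_j}$. Let $d_j$ be the Euclidean distance from $W(j)$ to $W^*$, and let $E_j\in\mathbb R^{N_j}$ be the vector of the sums in (6). Convexity and the non-expansiveness of clipping give

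$$\sum_{\text{batch }j}\big[(y-\hat x)^2-(y-F)^2\big]\le2E_j^T\big(W^*-W(j)\big)\le j^{3/2}(d_j^2-d_{j+1}^2)+j^{-3/2}E_j^TE_j \tag{A 14}$$

Here $d_j^2\le4N_j^3$ and $|\hat x|\le2N_j^2$. By the Cauchy–Schwarz inequality,

$$E_j^TE_j\le8jN_j\sum_{\text{batch }j}(y^2+4N_j^4)$$

Almost surely $\sum_{k\le t_j}y(k)^2=O(j^2)$. Summation by parts therefore bounds the sum of (A 14) over $j\le r$ by $O(r^{3/2}N_r^5)=O(r^{7/4})$. It follows that

$$\big\langle(y-\hat x)^2-(y-F)^2\big\rangle\le0 \tag{A 15}$$

Next consider the correlation of the trained network with the noise. In batch $r$, put $\xi(k)=\hat x(k)$ if $k>t_{r-1}+N_r$, and $\xi(k)=0$ otherwise. The vector $W(r)$ is $\mathcal G_{t_{r-1}}$-measurable. Every active neuron is centred and has gap at most $N_r$. Thus

$$\mathbb E[\xi(k)\mid\mathcal G_{k-N_r}]=0$$

Since $4N_r^5=O(k^{1/8})$, Lemma 3 applies to $\xi$.

At most $rN_r$ times have been omitted up to $t_r$. By the Cauchy–Schwarz inequality, their contribution to $\sum v\hat x$ is $O(r\cdot(rN_r^5)^{1/2})=O(r^{13/8})$. Hence $\sum_{k\le t_r}v\hat x=o(t_r)$ almost surely. The same holds for $\sum_{k\le t_r}vF$.

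Equations (A 5) and (A 15) now yield

$$\langle(x-\hat x)^2\rangle\le\langle(x-F)^2\rangle$$

Apply this to the countably many networks supplied by Theorem 2 for integer $S$ and $1/\epsilon$. This proves (15).

Finally, $\mathcal A\subset\mathcal F_k$ for every $k$, so $v+a$ is admissible. The output $x-a$ with this noise produces the same data and has error floor $\|c\|^2$. Applying (15) to it proves (16). □

### Proof of Theorem 4

Let $w$ have variance $\sigma^2$, and put $Z=(x+w)_{1:T}$. The capacity bound for the Gaussian channel gives

$$I(Z;z\mid u)\le T\|x\|^2/(2\sigma^2)$$

The risk is minimized by $\hat x(k)=\mathbb E[x(k)\mid Z,u]$, whose norm is at most $\|x\|$. Since $c$ is orthogonal to $x-c$,

$$\|x(k)-\hat x(k)\|^2\ge\|c\|^2-2\,\mathbb E\,c(k)\hat x(k)\ge\|c\|^2-2\|x\|\,\big\|\mathbb E[c(k)\mid Z,u]\big\| \tag{A 16}$$

Averaging over $k$ and applying Lemma 2 proves (i).

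In (ii), the two outputs are $\pm a+g+c$, so their error floors agree. Both noises are admissible because $\mathcal A\subset\mathcal F_k$. Both experiments produce $y=g+c+w$. The average of the two squared errors is $(\hat x-g-c)^2+a^2$. Part (i), applied to the output $g+c$, gives the bound.

For the last assertion, suppose that the upper limit of the average squared error is almost surely at most $e$ in both experiments. Replace the estimate by zero whenever its average power exceeds $(\|x\|+\sqrt e+1)^2$. Almost surely this changes it for only finitely many $T$. The modified errors are uniformly integrable, so both risks have upper limit at most $e$. Thus $e\ge\mathcal E-\epsilon$, and $\epsilon$ is arbitrary. The same argument applies to (i). □

### Proof of Theorem 5

Let $\mathcal M$ be the compact metrizable space of stationary laws on $\{-1,1\}^{\mathbb Z}$ that are invariant under a global change of sign.

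The ergodic zero-entropy laws form a dense $G_\delta$ in $\mathcal M$, by the argument of Parthasarathy (1961). Ergodicity is a $G_\delta$ property and entropy is upper semicontinuous. For density, take a long word $s$ whose block frequencies approximate a given law in $\mathcal M$, and repeat $(s,-s)$ periodically with a uniform phase.

Finitely dependent laws are also dense. Given $\mu\in\mathcal M$, mark times independently with probability $n^{-1/2}$, and attach an independent sample of $\mu$ to each mark. At each time, read from the sample attached to the latest mark if that mark is at most $n$ steps old. Otherwise use an independent fair sign. The result is stationary, sign-invariant and finitely dependent, and converges weakly to $\mu$ as $n\to\infty$.

Suppose the estimators exist, and clip them to $[-1,1]$. The function

$$\psi_T(\mu)=\mathbb E_\mu\frac1T\sum_{k\le T}\hat x(k)^2$$

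is continuous on $\mathcal M$. By case (ii), it tends to zero on a dense set. Each closed set $\{\mu:\psi_T(\mu)\ge1/2\text{ for all }T\ge T_0\}$ is therefore nowhere dense. By case (i), the countable union of these sets contains a dense $G_\delta$. This contradicts Baire's theorem. □

### Proof of Theorem 6

Since $\mathcal A\subset\mathcal F_{-L}$,

$$\|a-\mathbb Ex\|\le\|\bar h_L-\mathbb Ex\|_{L^2(\nu)}\to0$$

Thus $a$ is constant.

The entropy $h_\nu$ of the random maps is the supremum of $\lim n^{-1}H(\beta_{0:n-1}\mid u_{\ge0})$ over finite-valued functions $\beta$ of the state. By causality and the chain rule, this limit equals $H(\beta(0)\mid\beta_{<0},u_{<0})=\mathsf H(\beta)$.

Two published results relate $h_\nu$ to the sum $\Lambda$ of the positive Lyapunov exponents, counted with multiplicity.

- Under the $C^1$ assumption, $h_\nu\le\Lambda$ (Bahnmüller and Bogenschütz 1995).
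- For random $C^2$ diffeomorphisms as in (ii), with an absolutely continuous stationary law, $h_\nu=\Lambda$ (Ledrappier and Young 1988, Liu and Qian 1995).

If $\lambda\le0$, then $h_\nu=0$. Theorem 1 gives $c=0$, and (16) proves (i).

Under the assumptions of (ii), suppose that $c=0$. The entire record $(u,x)$ is then $\mathcal S$-measurable, and hence so is $z(0)$. Lemma 1 gives $h_\nu=0$, contradicting $\Lambda>0$. Thus $c\ne0$, and Theorem 4(i) applies. □

### Proof of Theorem 7

Put $\epsilon=T^{-3/(3D+2)}$ and $\tau=\lceil\epsilon^{-2/3}\rceil$. An expert specifies three objects:

- a transition table on the $\epsilon$-nets;
- an output table with values in an $\epsilon$-grid of $[-1,1]$;
- a state in the net at each restart time $1,1+\tau,1+2\tau,\ldots$ up to $T$.

At time $k>L$, the expert runs its tables on the rounded inputs, starting from the latest restart at or before $k-L$. It then centres the resulting output over the $L$ most recent inputs. For $k\le L$ it forecasts zero. The number $K$ of experts satisfies

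$$\log K\le C(\epsilon^{-D}+T/\tau)\log T\le C\,T\epsilon^{2/3}\log T \tag{A 17}$$

Let $\hat x$ be the exponentially weighted forecast with gap $L$ and uniform prior. All errors against $y$ have magnitude at most $B+3$. The excess squared error over any expert is therefore at most $2(B+3)^2(L+1)\log K$.

Let $G$ be the expert obtained by rounding $f$, $h$ and the true states at the restart times. By (18), each simulated step adds at most $2\epsilon$ to the state error, whatever the recent inputs are. Hence, for $k>L$,

$$\big|G(k)-x(k)+\bar h_L(z(k-L))\big|\le C(\tau+L)\epsilon\le CL\epsilon^{1/3} \tag{A 18}$$

The restart state used by $G(k)$ and the weights used by $\hat x(k)$ are $\mathcal G_{k-L}$-measurable. Both forecasts thus have mean zero, so the last term of (A 5) has mean zero. The first $L$ times contribute at most $L/T$ to the risk. Taking expectations in (A 5) and using (A 17) and (A 18) proves (19). □
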